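# LIFTING MINIMAL GUB COVER INEQUALITIES TO FACETS IN RANDOMIZED SUBQUADRATIC TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a full-dimensional knapsack polytope with $n$ variables and disjoint generalized upper bound (GUB) constraints, and a minimal GUB cover consisting of $k$ GUB sets. The sequential procedure of Sherali and Lee lifts the cover inequality in time $O(nk)$, and gives a facet under a condition on the cover. We show that a lifted facet can be found in time $O(n^{\eta}(n+k^2))$ for every fixed $\eta>0$, which is almost linear when $n\ge k^2$. With recent algorithms for $(\min,+)$-convolution, the same procedure takes expected time $O(n^{1.9998})$ for every $k$. Covers that fail the condition are handled by first strengthening the cover inequality. The procedure is randomized, succeeds with probability at least $1-1/n$, and chooses its own lifting order.

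**Key words.** GUB knapsack polytope, minimal GUB covers, lifting, facets, randomized algorithms, $(\min,+)$-convolution

**AMS subject classifications.** 90C10, 90C27, 68W20

## 1. Introduction

Let $N=\{1,\dots,n\}$ be partitioned into nonempty GUB sets $N_i$, $i\in M$, and let

$$\mathrm{GUBKP}=\operatorname{conv}\Big\{x\in\{0,1\}^n:\ \sum_{j\in N}a_jx_j\ge b,\ \ \sum_{j\in N_i}x_j\le 1\ \ \forall\, i\in M\Big\},$$

where the data are integers and $0<a_j\le b$. In each $N_i$ fix a *key index* $j(i)$ with largest $a_j$. As in Sherali and Lee [18], we assume throughout that GUBKP is full-dimensional, that is,

$$\sum_{p\in M-i}a_{j(p)}\ge b\qquad\forall\, i\in M.\tag{1}$$

A union $K=\bigcup_{i\in M_K}N_i$ of $k=|M_K|$ GUB sets is a *minimal GUB cover* if

$$0<\lambda_0:=b-\sum_{i\notin M_K}a_{j(i)}\le\min_{i\in M_K}a_{j(i)}.$$

The inequality $\sum_{j\in K}x_j\ge1$ is then valid. We study the time needed to turn it into a facet.

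Lifted cover inequalities have been a standard source of cutting planes since Crowder, Johnson, and Padberg [9]. For the ordinary knapsack polytope, Balas [3] and Balas and Zemel [4] determined each sequential lifting coefficient up to one unit, and Zemel [20] computed all of them exactly in time $O(nk)$. Inequalities that exploit GUB constraints were studied by Johnson and Padberg [13], Wolsey [19], Nemhauser and Vance [16], and Gu, Nemhauser, and Savelsbergh [11]. Sherali and Lee [18, §3] extended Zemel's dynamic program so that it lifts one GUB set at a time. It runs in time $O(nk)$, and it yields a facet provided that

$$a_j\ge\lambda_0\qquad\forall\, j\in K.\tag{2}$$

Later work on fast lifting has concentrated on sequence-independent methods [12], [15], [17]. These take nearly linear time but give facets only under further conditions. At the other extreme, Chen and Dai [8] proved that lifting is NP-hard when up-lifting and down-lifting may be mixed in a prescribed order. We know of no published bound better than $O(nk)$ for obtaining a facet from a given minimal GUB cover.

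Our bound involves $(\min,+)$-convolution, which maps sequences $f,f'$ to the sequence $\min_i(f_i+f'_{h-i})$. Additions, subtractions, and comparisons of integers with $O(\log n+\log b)$ bits are counted at unit cost. Call $\varepsilon\in[0,1)$ *attainable* if sequences of length $L$ can be convolved without error in expected time $O(L^{2-\varepsilon})$.

Trivially, $\varepsilon=0$ is attainable. Alman and Vassilevska Williams [1, Theorem 2] give a Las Vegas algorithm for the $(\min,+)$-product of real matrices of order $p$. Its expected time is $O(p^{2.998})$, and it only adds, subtracts, and compares the entries. A convolution of length $L$ reduces to $O(\sqrt L)$ such products of order $O(\sqrt L)$ [6]. Hence $\varepsilon=0.001$ is attainable.

**THEOREM 1.1.** *Fix $\eta>0$ and an attainable $\varepsilon$, and let $\delta=\varepsilon/(2+\varepsilon)$. There is a randomized algorithm which, given data satisfying* (1) *and a minimal GUB cover $K$ with $k$ GUB sets, runs in expected time*

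$$O\Big(n^{\eta}\Big(n+k^2\min\{1,\ n/k^{3/2}\}^{\delta}\Big)\Big)\tag{3}$$

*and, with probability at least $1-1/n$, returns a facet of* GUBKP *with integer coefficients. If* (2) *holds, the facet is a lifting of $\sum_{j\in K}x_j\ge1$. In general it is a lifting of a valid inequality $\sum_{j\in K_1}x_j\ge1$ with $K_1\subseteq K$.*

For $\varepsilon=0$ the algorithm is elementary, and (3) reads $O(n^\eta(n+k^2))$. If $k=\sqrt n$, for example, the bound $O(n^{3/2})$ of [18] drops to $O(n^{1+\eta})$. Since $n\ge k$, the bound (3) is also $O(n^{1+\eta}k^{1-\delta/2})$. Thus $\varepsilon=0.001$ gives $O(n^{1.9998})$ for all $k$, and a polynomial saving over $O(nk)$ whenever $k$ is at least a fixed positive power of $n$.

The procedure of [18] is deterministic and accepts any order of the GUB sets. Ours can err, and it lifts in a random order of its own, which may interleave different GUB sets. The hidden constants are large, and we make no claim of practical efficiency.

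Two features obstruct a direct use of fast knapsack algorithms. Each coefficient depends on those computed before it, and each lifting problem must leave out the GUB set of the variable being lifted. Our main observation is that, in a random order, the solution that limits a coefficient can be chosen to contain few recently lifted variables. A second random choice spreads the rest of that solution over the GUB sets. A whole block of variables can then be lifted from a short table, and the construction can be iterated.

Several ingredients come from earlier work. Random partitioning of knapsack items is due to Bringmann [7] and Cygan et al. [10]. The random separation of two small sets in §5 is a form of color-coding [2]. Processing a random greedy order in geometrically growing portions appears in Blelloch, Fineman, and Shun [5].

Section 2 reduces lifting to finding a maximal set in an independence system. Section 3 computes the tables that we need, and §4 proves the two spreading properties. Section 5 presents the procedure and proves Theorem 1.1. Section 6 uses the ordinary knapsack polytope to show that fast convolution is necessary for a truly subquadratic bound.

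Logarithms are to base 2. The notation $\tilde O$ hides powers of $\log n$ whose exponents may depend on $\eta$.

## 2. Facets from maximal admissible sets

This section adapts the analysis of [4] and [16] to our setting. The proof is included for completeness. Write $\overline K=N-K$, and note that (1) forces $k\ge2$.

We first strengthen the cover inequality as in [18, Proposition 2.6]. For $K_2\subseteq K$ and $i\in M_K$, let $c_i$ be the largest $a_j$ with $j\in K_2\cap N_i$, or zero if there is none. One pass through $K$ finds an inclusionwise maximal $K_2$ such that

$$\lambda:=\lambda_0-\sum_{i\in M_K}c_i>0.$$

Put $K_1=K-K_2$. This set contains the key indices in $K$, and it equals $K$ exactly when (2) holds. By maximality, $a_j-c_i\ge\lambda$ for all $j\in K_1\cap N_i$.

Let $\mu_h$ be the sum of the $h$ largest of the numbers $a_{j(i)}-c_i$, $i\in M_K$, with $\mu_0=0$ and $\mu_h=\mu_k$ for $h>k$. Then $\mu$ is nondecreasing and subadditive, and $\mu_h-\mu_{h-1}\ge\lambda$ for $1\le h\le k$.

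Next we apply the substitution of Johnson and Padberg [13] outside the cover. For $i\notin M_K$ and $j\in N_i-j(i)$, put

$$z_j=x_j,\quad w_j=a_{j(i)}-a_j,\qquad z_{j(i)}=1-\sum_{l\in N_i}x_l,\quad w_{j(i)}=a_{j(i)}.$$

We call the members of $\overline K$ *items*, their GUB sets *groups*, and the $w_j$ *weights*. A *selection* is a set of items with at most one from each group. Sums over a set are written $w(S)$, and so on.

Binary vectors on $\overline K$ that satisfy the GUB constraints correspond to selections $S=\{j:z_j=1\}$. The knapsack constraint becomes $\sum_{j\in K}a_jx_j\ge\lambda_0+w(S)$. When exactly $h\le k$ variables of $K_1$ equal one, the largest value of its left side is $\mu_h+\sum_ic_i$. Therefore,

$$S\text{ extends to a feasible point with }\sum_{j\in K_1}x_j=h\iff w(S)\le\mu_h-\lambda.\tag{4}$$

We seek a facet of the form

$$\sum_{j\in K_1}x_j\ge1+\sum_{j\in\overline K}\beta_jz_j.\tag{5}$$

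When $K_1=K$, this is inequality (12) of [18], with coefficient $\beta_{j(i)}$ on $x_{j(i)}$ and $\beta_{j(i)}-\beta_j$ on each other $x_j$, $j\in N_i$.

Define the *size* $\sigma_j$ of an item by

$$\mu_{\sigma_j}-\lambda<w_j\le\mu_{\sigma_j+1}-\lambda.$$

By (1) we have $0\le w_j\le\mu_k-\lambda$, so $0\le\sigma_j\le k-1$. An item is *critical* if $w_j<\mu_{\sigma_j}$. In that case $\sigma_j\ge1$ and $w_j>\mu_{\sigma_j-1}$. A set $A$ of critical items is *admissible* if it contains no selection $S$ with

$$\sigma(S)\le2k\quad\text{and}\quad w(S)\le\mu_{\sigma(S)}-\lambda.\tag{6}$$

**PROPOSITION 2.1.** *Let $A$ be an inclusionwise maximal admissible set. Put $\beta_j=\sigma_j-1$ for critical items outside $A$, and $\beta_j=\sigma_j$ for all other items. Then* (5) *defines a facet of* GUBKP.

*Proof.* By (4), inequality (5) is invalid exactly when some selection satisfies $w(S)\le\mu_{\beta(S)}-\lambda$. Suppose that $S$ is a minimal such selection. Every $j\notin A$ has $w_j\ge\mu_{\beta_j}$, so by subadditivity such an item could be deleted from $S$. Hence $S\subseteq A$. If $\sigma(S)>2k$, any item could be deleted, because the remaining size would exceed $k$. Thus $S$ satisfies (6), a contradiction. This proves validity.

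Now consider tight points with $z=0$. For $j\in K_1$, set $x_j=1$, and in every other GUB set of the cover choose a variable of $K_2$ attaining $c_i$, if there is one. This point is feasible and tight. For $j\in K_2$, take the key variable of another GUB set of the cover, once alone and once together with $x_j$. Both points are feasible and tight. These points together span an affine space of dimension $|K|-1$.

If $\beta_j=\sigma_j$, then (4) gives a tight point with selection $\{j\}$. If $j$ is critical and outside $A$, maximality gives a selection $S\subseteq A+j$ that contains $j$ and satisfies (6). Here $\sigma(S)=\beta(S)+1$, and validity forces $\sigma(S)\le k$. So $S$ also extends to a tight point. The $z$-parts of these $|\overline K|$ points form a triangular matrix with unit diagonal. Hence the face has dimension $n-1$. $\square$

All weights and sizes can be found in time $O(n\log n)$. It remains to find a maximal admissible set.

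*Example 2.1.* Consider

$$5x_1+5x_2+5x_3+x_4+4x_5+x_6+4x_7\ge11,\qquad x_4+x_5\le1,\quad x_6+x_7\le1,$$

with $K=\{1,2,3\}$ made up of three singleton GUB sets. Then $\lambda=3$, $w_4=w_6=3$, and $w_5=w_7=4$. All four items are critical and have size one. The maximal admissible sets are $\{4,5\}$, $\{6,7\}$, and $\{5,7\}$, which give the facets

$$x_1+x_2+x_3+x_5\ge2,\qquad x_1+x_2+x_3+x_7\ge2,\qquad \sum_{j=1}^7x_j\ge3.$$

The first two arise when the groups are lifted one after the other. The third arises from an interleaved order.

## 3. Tables for selections of bounded size

From now on an item has a group, an integer weight of either sign, and a size in $\{1,\dots,W\}$, where $W\le2n$ is a given *capacity*. There are at most $n$ items. We begin with a rule for discarding items.

**PROPOSITION 3.1.** *A set $O$ of items can be pruned in time $\tilde O(|O|)$ to a subset $O^\circ$ that has at most $W$ items per group, at most $W^2$ items in all, and the following property. For any set $Y$ of further items, every selection in $O\cup Y$ of size at most $W$ can be replaced by a selection in $O^\circ\cup Y$ of the same size and no larger weight.*

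*Proof.* For each size, keep a lightest item of each group, and among these keep only the $W$ lightest. An item lost in the first step can be replaced within its group. For an item lost in the second step, there are $W$ retained items of the same size, no heavier, and in distinct groups. The other members of the selection occupy at most $W-1$ groups, so one of these replacements is available. $\square$

Given $F:\{0,\dots,W\}\to\mathbb Z\cup\{-\infty\}$ and a set $U$ of items, define, for integers $x\ge0$,

$$G_{F,U}(x)=\max\{F(x+\sigma(S))-w(S):\ S\subseteq U\text{ a selection},\ x+\sigma(S)\le W\}.\tag{7}$$

The value is $-\infty$ for $x>W$.

**PROPOSITION 3.2.** *Let $\varepsilon$ be attainable and let $Z\ge1$ be an integer. The function $G_{F,U}$ can be computed, with error probability at most $n^{-6}$, in expected time*

$$\tilde O\big((|U|+1)Z^2+W^2Z^{-\varepsilon}\big).$$

*Proof.* If $Z\ge W$, the usual dynamic program suffices, so let $Z<W$. Let $T(x)$ be the least weight of a selection in $U$ of size $x$, for $0\le x\le W$. One convolution turns $T$ into $G_{F,U}$, so it is enough to compute $T$.

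Place each group independently at a uniformly random leaf of a complete binary tree of depth $D=\lceil2\log W\rceil+1$. Put

$$\Pi_d=DW^22^{-d},\qquad \Theta_d=\Pi_d/Z.$$

Each node will hold a table of weights of selections, indexed by sizes up to $W$. A leaf records the empty selection and its single items. A node of depth $d$ combines entries of its two children, including at least all pairs whose indices satisfy $x_0x_1\le\Pi_d$, and keeps the least weight for each index.

Fix a selection $S$ attaining $T(x)$. At each node of depth $d$, multiply the sizes of the parts of $S$ below its two children, and sum these products over the level. Two given items part at depth $d$ with probability $2^{-d-1}$, so the sum has expectation at most $W^22^{-d-2}$. By Markov's inequality, it exceeds $\Pi_d$ with probability at most $1/(4D)$. Also, some two items of $S$ share a leaf with probability at most $W^22^{-D-1}\le1/4$. Hence the root records $T(x)$ with probability at least $1/2$. It never records less, so $O(\log n)$ repetitions give the required error bound.

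It remains to combine the tables quickly. Only nodes with an item below them are processed, and only finite entries are stored. At a node of depth $d$, call an entry of a child *far* if its index exceeds $\Theta_d$.

(a) Pair each far entry with all entries of the other child of index less than $Z$. This covers every required pair involving a far entry.

(b) Now consider only entries that are not far. If $\Theta_d<Z$, try all pairs, at cost $O(Z^2)$. Otherwise $Z\le\sqrt{\Pi_d}$. For each $X=2^iZ\le2\sqrt{\Pi_d}$, $i\ge0$, convolve the entries of index at most $X$ of either child with those of index at most $2\Pi_d/X$ of the other. A required pair $x_1\le x_0$ is covered by the least such $X\ge x_1$. For each $X$ the work splits into $O(\Pi_d/X^2)$ convolutions of length $X$, and costs $O(\Pi_dZ^{-\varepsilon})$.

Thus (b) costs $\tilde O(|U|Z^2+W^2Z^{-\varepsilon})$ per level. It produces only indices at most $2\Theta_d=\Theta_{d-1}$, which are not far at the parent. Consequently, every far entry descends from a single item at a leaf through a chain of steps (a), and its index exceeds the size of that item by less than $DZ$. There are therefore at most $|U|DZ$ far entries per level, and (a) costs $\tilde O(|U|Z^2)$ in total. $\square$

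## 4. Greedy scans in random order

The recursion needs a more general form of (6). A *scan problem* consists of a capacity $W$, a set $P$ of items called *candidates*, and a list of *tests*. A test is a triple $(F,O,R)$, where $F$ is a table as in (7), $O$ is a set of *old* items disjoint from $P$, and $R\subseteq P$.

A *witness against* $A\subseteq P$ is a selection $S$ such that, for some test,

$$S\subseteq O\cup(A\cap R),\qquad\sigma(S)\le W,\qquad w(S)\le F(\sigma(S)).\tag{8}$$

The set $A$ is *admissible* if there is no witness against it. Subsets of admissible sets are admissible.

Given an order on $P$, the *greedy scan* starts from $A=\emptyset$ and accepts the next candidate $y$ into $A$ if $A+y$ is admissible. Otherwise it rejects $y$, and a witness against $A+y$ is called a *witness for* $y$.

Let $0<q<1$ and $E=\lceil10q^{-1}\log n\rceil$. To *draw epochs at rate $q$* is to give the candidates independent labels $t(y)\in\{0,\dots,E\}$ with $\Pr[t(y)\le e]=(1-q)^{E-e}$. Then

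$$\Pr[t(y)=0]\le n^{-10},\qquad\Pr[t(y)=e\mid t(y)\le e]=q\quad(e\ge1).\tag{9}$$

**PROPOSITION 4.1.** *Suppose that every selection of size at most $W$ contains at most $\kappa$ candidates. Fix a linear order $<_e$ on $P$ for each $e$. Draw epochs at rate $q$, and scan the candidates by increasing epoch, using $<_e$ within epoch $e$. Let $y\in P$ and let $r\ge1$ be an integer. The probability that $y$ is rejected and every witness for $y$ contains more than $r$ candidates of epoch $t(y)$ is at most*

$$n^{-10}+\binom{\kappa}{r}q^r.$$

*Proof.* The first term accounts for $t(y)=0$. Condition on $t(y)=e\ge1$, on the set $A$ accepted before $y$, and on the epochs of all candidates outside $A$. Let $\mathcal D\subseteq\{0,\dots,e\}^A$ be the set of epoch vectors on $A$ consistent with these conditions.

We claim that $\mathcal D$ is closed under decreasing a coordinate. Move one member of $A$ to an earlier epoch. The set of candidates preceding $y$ does not change. Follow the new scan up to $y$, assuming inductively that exactly the members of $A$ seen so far have been accepted. If the next candidate belongs to $A$, it is accepted, since $A$ is admissible. Otherwise, all members of $A$ that preceded it in the old order still precede it, so it is rejected again. This proves the claim.

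Let $Y\subseteq A$ have $r$ elements, and condition further on the epochs in $A-Y$. If the vector that equals $e$ throughout $Y$ is consistent with the conditions, then by the claim so is all of $\{0,\dots,e\}^Y$. By (9), that vector then has conditional probability $q^r$. Otherwise its conditional probability is zero.

If $y$ is rejected, fix a witness against $A+y$ that depends only on $A$ and $y$. It has at most $\kappa$ members in $A$. A union bound over their $r$-element subsets completes the proof. $\square$

Proposition 4.1 controls the recent items of a witness. The next result controls the others. A *batch* is a set of candidates that are consecutive in the scan.

**PROPOSITION 4.2.** *Consider a scan problem with at most $n$ tests. Fix a batch and the set accepted before it. Let $g,r,B$ be positive integers with $g\le n$ and $W\le grB$, and put $\rho=\lceil10r\log n\rceil$. Give each group an independent uniform* phase *in $\{1,\dots,g\}$. With probability at least $1-n^{-6}$, the following holds for every order of the batch.*

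*If a candidate $y$ of the batch has a witness containing at most $r$ members of the batch, then it has a witness $Q\cup C$, where $Q$ consists of at most $r$ members of the batch, $C$ is disjoint from the batch, and*

$$\sum_{j\in C\text{ of phase }p}\min\{\sigma_j,B\}\le\rho B\qquad\text{for every phase }p.\tag{10}$$

*Proof.* Let $A_0$ be the set accepted before the batch. Take a test $(F,O,R)$ and a set $Q$ of at most $r$ members of the batch. Before drawing the phases, fix, if possible, one set $C\subseteq O\cup(A_0\cap R)$ such that $Q\cup C$ is a selection satisfying the two inequalities in (8). Any witness for $y$ in this test that meets the batch in $Q$ can be replaced by $Q\cup C$.

The members of $C$ lie in distinct groups. After division by $B$, the left side of (10) is therefore a sum of independent variables in $[0,1]$, with mean at most $W/(gB)\le r$. Since $\rho\ge6r$, the Chernoff bound shows that it exceeds $\rho$ with probability at most $2^{-\rho}\le n^{-10r}$. There are at most $n(n+1)^rg\le n^{4r}$ choices of the test, $Q$, and $p$. The result follows by a union bound. $\square$

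## 5. The lifting procedure

We may assume that $\eta\le1$ and that $n$ exceeds a constant depending on $\eta$, since smaller instances can be solved by enumeration. Put

$$g=\lceil n^{\eta/7}\rceil,\qquad r_0=\lceil70/\eta\rceil.$$

The critical items are processed in *stages* $s=1,2,4,\dots$, with $s<k$. Stage $s$ is a scan problem with $W=2k$, whose candidates are the critical items with $s\le\sigma_j<2s$. It has one test, in which $F(x)=\mu_x-\lambda$, $R=P$, and $O$ is the set accepted in earlier stages.

Greedy scans of the successive stages, each in any order, produce a maximal admissible set in the sense of §2. We now describe how to carry out one stage.

### 5.1. The recursion

The stage problem is the root of a recursion tree. Each node performs the following steps.

**Step 1 (pruning).** Prune the old items of each test by Proposition 3.1. This does not change the admissible sets.

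If $W\le g$, the node is a leaf. Scan its candidates in order of their indices, deciding each by dynamic programming. After each acceptance, prune each set $O\cup(A\cap R)$ again. This takes time $\tilde O(g^3)$ per candidate and test.

**Step 2 (batches).** If $W>g$, divide the candidates into batches as follows.

- *Case I: the node is the root or a child of a Case I node, and $W\ge gs$.* Put $B=2s$ and $r=\lceil10W\log n/(gs)\rceil$. Draw epochs at rate $1/g$. The batches are the epochs.
- *Case II: the node is the root or a child of a Case I node, and $W<gs$.* Put $B=\lceil W/g\rceil$ and $r=r_0$. Draw epochs at rate $1/g^2$. A batch consists of the candidates of one epoch whose sizes lie in one interval $[u,u+B)$, where $u$ is a multiple of $B$.
- *Case III: the parent is in Case II or III.* Put $B=\lceil W/g\rceil$ and $r=r_0$. A batch consists of the candidates whose sizes lie in one such interval $[u,u+B)$.

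Batches are ordered by epoch and then by $u$, as applicable. Put $\rho=\lceil10r\log n\rceil$. In all three cases $W\le grB$.

**Step 3 (blocks).** For each batch, give the groups fresh uniform phases in $\{1,\dots,g\}$. A *block* is the set of candidates of one batch and one phase. Process the nonempty blocks in order of batch and then of phase.

**Step 4 (children).** Let $P'$ be the current block and $A$ the set accepted before it. Form a child problem with candidates $P'$ as described below, solve it recursively, and add its accepted candidates to $A$.

For a test $(F,O,R)$ and a set $\Lambda$ of groups, split $O\cup(A\cap R)$ into the part $V$ in groups of $\Lambda$ and the remaining part $U$. Compute $G=G_{F,U}$ by Proposition 3.2. The parameter $Z$ is chosen in §5.3.

*In Case I,* let $\Lambda$ consist of all groups meeting $P'$. The child has capacity

$$W'=(r+\rho)B$$

and the single test $(G,V,P')$, with $G$ restricted to $\{0,\dots,W'\}$. Sizes and weights are unchanged.

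*In Cases II and III,* draw $J=\lceil40\rho^r\log n\rceil$ independent sets $\Lambda$. Each contains every group meeting $P'$ independently with probability $1/\rho$. Put

$$L=(r+\rho)B+1,\qquad W'=(r+1)L-1.$$

Let $H$ be one plus the sum of the absolute weights of all items at the node plus the largest absolute finite value in its tables. In the child, a candidate $j\in P'$ receives size and weight

$$\sigma'_j=L+\sigma_j-u,\qquad w'_j=w_j-H.$$

Old items of the child keep the sizes and weights that they have at the parent. For each test of the parent and each $\Lambda$, the child receives a test $(F',O',R')$. Here $O'$ consists of the items of $V$ of size at most $B$, $R'$ consists of the members of $P'\cap R$ in groups of $\Lambda$, and

$$F'(iL+x)=G(iu+x)-iH\qquad(0\le i\le r,\ \ 0\le x<L).\tag{11}$$

Thus $F'$ places side by side the $r+1$ short pieces of $G$ that correspond to using $0,1,\dots,r$ candidates of the block. This completes the description.

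Three properties follow directly from the construction.

(P1) In Cases I and II there is one test, it has $R=P$, all items have size less than $2s$, and all candidates have size at least $s$.

(P2) In Case III, a selection of size at most $W$ contains at most $r_0$ candidates.

(P3) Always $W'=O(W\log^2n/g)$. Hence the depth is bounded in terms of $\eta$. Since $J=\tilde O(1)$, every node has $\tilde O(1)$ tests.

We also need a precise description of the scan order. Give each node an *address*, namely the list of the epochs, intervals, and phases leading to it. Regard all labels as drawn independently in advance: an epoch for every address and item, and a phase for every address, batch, and group. The algorithm generates only those that it uses.

The case and the parameters $W,B,r,\rho,L$ depend only on the stage and the depth. At each node, order the candidates by batch, then by phase, and then recursively by the order of the child, ending with their indices at a leaf. The relative order of two candidates depends only on their indices, their original sizes, their own labels, and the labels of their groups. In particular, it does not depend on the tests or on which other candidates are present.

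### 5.2. Correctness

**PROPOSITION 5.1.** *With probability $1-\tilde O(n^{-5})$, the recursion returns the set accepted by the greedy scan of the stage problem in the order just defined.*

*Proof.* Consider the *ideal* recursion, in which each child is built from the exact functions $G$ and from the set accepted before its block by the true greedy scan of its parent. In this recursion, the problem at an address is independent of the labels at that address and its extensions.

Fix the problem at an internal node. We show that, except with probability $O(|P|n^{-6})$, the greedy scan of each child agrees on its block with that of the node.

*A witness in a child yields a witness in the parent.* In Case I this is immediate from (7), because the child's items and $U$ lie in disjoint sets of groups.

In Cases II and III, let $S'$ be a witness in the child containing $i$ candidates. Write $\sigma'(S')=i'L+x$ with $0\le x<L$. Then $i\le i'\le r$, and (11) gives

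$$w(S')+(i'-i)H\le G(i'u+x).$$

The choice of $H$ forces $i'=i$. Hence $iu+x=\sigma(S')$ and $w(S')\le G(\sigma(S'))$. By (7), some selection in $U$ completes $S'$ to a witness in the parent.

*Every candidate rejected by the parent has a witness with at most $r$ members of its batch.* In Case III this is (P2).

In Cases I and II, condition on all labels other than the epochs at this node. The order within each epoch is then the restriction of a fixed order on $P$, so Proposition 4.1 applies. By (P1), we may take $\kappa=\lfloor W/s\rfloor$. In Case I,

$$\binom\kappa rq^r\le(3\kappa q/r)^r\le2^{-r}\le n^{-10}.$$

In Case II we have $\kappa<g$, so $\binom\kappa rq^r\le g^{-r_0}\le n^{-10}$. The assertion therefore fails with probability at most $2|P|n^{-10}$.

*A rejection by the parent is reproduced in the child.* A batch and the set accepted before it are independent of the phases of that batch. Apply Proposition 4.2 to each nonempty batch. Except with probability $O(|P|n^{-6})$, every rejected candidate $y$ now has a witness $S=Q\cup C$ as in that proposition.

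Suppose that the child containing $y$ has agreed with the parent on all candidates before $y$. Use the test for which $S$ is a witness. For a given $\Lambda$, let $S'$ be the part of $S$ in groups of $\Lambda$. If $\Lambda$ contains the groups of $Q\cap P'$, then $S-S'\subseteq U$, since the other members of $Q$ were accepted in earlier blocks. Hence

$$w(S')\le F(\sigma(S))-w(S-S')\le G(\sigma(S')).\tag{12}$$

In Case I, $\Lambda$ does contain these groups, and all its groups have the phase of $y$. All sizes are less than $B$, so (10) gives $\sigma(S')\le(r+\rho)B=W'$. Thus $S'$ is a witness for $y$ in the child.

In Cases II and III, (10) shows that at most $\rho$ members of $C$ in the phase of $y$ have size greater than $B$. Call $\Lambda$ *good* if it avoids their groups and contains the groups of $Q\cap P'$. These two sets of groups are disjoint because $S$ is a selection. The sets $\Lambda$ are independent of the parent's scan and phases, so each is good with probability at least

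$$\rho^{-r}(1-1/\rho)^\rho\ge\rho^{-r}/4.$$

Hence one of the $J$ sets is good, except with probability at most $n^{-10}$.

For a good $\Lambda$, the selection $S'$ consists of $i\le r$ members of $R'$ and of members of $O'$ of total size at most $\rho B$. Therefore $x=\sigma(S')-iu$ satisfies $0\le x\le(r+\rho)B<L$, and $\sigma'(S')=iL+x\le W'$. By (11) and (12), $S'$ is a witness for $y$ in the child.

Induction along each block now shows that the two scans agree. The candidate sets at any one depth are disjoint, so the failure probabilities sum to $O(n^{-5})$ over the ideal recursion. That recursion uses $\tilde O(n)$ functions $G$, each computed incorrectly with probability at most $n^{-6}$. If none of these failures occurs, the actual and ideal recursions coincide, by induction in the order of execution. $\square$

### 5.3. Running time

**PROPOSITION 5.2.** *Let $N_*=\min\{n\sqrt k,\ n+k^2\}$. For any integer $Z\ge1$, one stage takes expected time*

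$$\tilde O\big(g^6(N_*Z^2+k^2Z^{-\varepsilon})\big).$$

*Proof.* Let $W_d$ be the capacity and $\nu_d$ the number of nodes at depth $d$. By (P3), $W_d=\tilde O(k/g^d)$.

A node has $\tilde O(g)$ batches in Cases I and III, and $\tilde O(g^3)$ in Case II. Case II occurs at no more than one depth. Each batch has at most $g$ blocks. Thus $\nu_d=\tilde O(g^{2d+2})$, and

$$\nu_dW_d^2=\tilde O(g^2k^2).\tag{13}$$

For a node $v$, let $n_v$ be the maximum of $|P|+|O|$ over its tests, after pruning. Let $I_d$ be the sum of $n_v$ over the nodes of depth $d$. Clearly $I_0\le n$. For $d\ge1$ there are three bounds.

First, for each batch an item is passed to at most one child, namely the one for the phase of its group. Hence

$$I_d=\tilde O(ng^{d+2})=\tilde O(g^2nk/W_d).$$

Second, every old item of a child shares its group with a candidate of that child, and pruning leaves at most $W_d$ old items per group. Hence $I_d\le n+nW_d$.

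Third, pruning leaves at most $W_d^2$ old items per test. Hence $I_d\le n+\nu_dW_d^2$.

The geometric mean of the first two bounds is $\tilde O(gn\sqrt k)$. Together with the third bound and (13), this gives

$$I_d=\tilde O(g^2N_*).\tag{14}$$

An internal node $v$ of depth $d$ constructs $\tilde O(g^4)$ tests for its children. By Propositions 3.1 and 3.2, constructing and pruning one test costs $\tilde O(n_vZ^2+W_d^2Z^{-\varepsilon})$. Drawing labels and forming blocks costs $\tilde O(g^4n_v)$ in all. Summing over the nodes by (13) and (14) gives the stated bound for each of the boundedly many depths. The leaves add $\tilde O(ng^3)$. $\square$

*Proof of Theorem* 1.1. There are $O(\log k)$ stages. By Proposition 5.1, they produce a maximal admissible set with probability at least $1-1/n$. Proposition 2.1 turns this set into the required facet.

If $n\ge k^{3/2}$, take $Z=1$. Then $N_*Z^2+k^2Z^{-\varepsilon}=O(n+k^2)$. Otherwise take

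$$Z=\big\lceil(k^{3/2}/n)^{1/(2+\varepsilon)}\big\rceil.$$

Both $n\sqrt k\,Z^2$ and $k^2Z^{-\varepsilon}$ are then $O(k^2(n/k^{3/2})^\delta)$. Finally, $g^6$ times any fixed power of $\log n$ is $O(n^\eta)$, so Proposition 5.2 gives (3). $\square$

*Remark 5.1.* Suppose that $b$ is bounded by a polynomial in $n$. Then fast convolution is needed only for integers that are polynomially bounded in the length of the sequences. Indeed, if $Z<n^\eta$, we can use $Z=1$ and naive convolution, losing a factor of at most $n^\eta$. Otherwise every call to the convolution algorithm has length at least $n^\eta$. For such data, the exponent $1.834$ reported for integer convolution in Zhou [21, Lemma 3.9] improves our bound $O(n^{1.9998})$ to $O(n^{1.962})$.

## 6. A special case: ordinary knapsack covers

Theorem 1.1 includes the case in which all GUB sets are singletons. This case already shows why convolution enters the bound.

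**PROPOSITION 6.1.** *Suppose that, for some fixed $0<\gamma<1$, a facet of the form* (5) *can be found in time $O(n^{2-\gamma})$ for every minimal cover of every full-dimensional ordinary knapsack polytope. Then the* 0-1 *knapsack decision problem with $p$ items and capacity $t$ can be solved in time $O((p+t)^{2-\gamma})$.*

*Proof.* Given sizes $\sigma_j$, profits $d_j$, and a target $\lambda>0$, we must decide whether some set $S$ has $\sigma(S)\le t$ and $d(S)\ge\lambda$. After disposing of trivial cases, we may assume that $p\ge1$, $1\le\sigma_j<t$, and $0<d_j<\lambda$.

Put $D=\lambda+\sum_jd_j$. Take $t$ variables with coefficient $D$ as the cover $K$. Add a variable with coefficient $a_j=\sigma_jD-d_j$ for each item, and put $b=\lambda+\sum_{j\notin K}a_j$. Then $K$ is a minimal cover, (1) and (2) hold, and $\mu_h=hD$ for $h\le t$. The sizes defined in §2 are the given $\sigma_j$.

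By (4), every valid inequality (5) has $\beta\le\sigma$. The choice $\beta=\sigma$ is invalid exactly when some $S$ satisfies

$$\sigma(S)D-d(S)\le\min\{\sigma(S),t\}D-\lambda.$$

By the choice of $D$, this means that $\sigma(S)\le t$ and $d(S)\ge\lambda$. If $\beta=\sigma$ is valid, it dominates all other valid inequalities (5) and is the only facet of that form. Thus the answer is negative exactly when the returned facet has $\beta=\sigma$. $\square$

An $O((p+t)^{2-\gamma})$ algorithm for 0-1 knapsack implies a truly subquadratic algorithm for $(\min,+)$-convolution of polynomially bounded integers [10], [14]. Any truly subquadratic lifting algorithm therefore yields such a convolution algorithm as well.
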